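# Particle Computation without Obstacles: A Rotating Box of Squares and Dominoes Is a Parallel Computer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider particles on a planar grid that respond to a global force by sliding as far as they can. The known clocked computers in this model take their wires and gates from a maze of fixed obstacles. For unit squares together with dominoes of both orientations, we show that the maze is unnecessary. We also determine the computational power of this model, up to polylogarithmic factors in both area and number of moves.

Our main result is that a suitably filled square box without obstacles, driven by the repeating commands down, left, up, right, simulates any parallel random-access machine (PRAM) with $N$ processors and $N$ memory words of $O(\log N)$ bits. The box has area $N\log^{O(1)}N$, and one parallel step takes $\log^{O(1)}N$ moves. Logic is performed by vacancies that travel between the dominoes. The communication network comes from the free surface of the material, which we shape so that tumbling performs a perfect shuffle.

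Conversely, a PRAM of size $O(A\log A)$ carries out one move of squares and dominoes in any workspace of area $A$, with or without obstacles, in time $O(\log^3A)$. We also show that the efficiency of the box cannot be matched by a machine with locally encoded inputs whose dominoes stay inside gates of bounded size.

## 1 Introduction

> *"In programmable matter, the same cubic meter of machinery can become a wind tunnel at one moment, a polymer soup at the next."* [17]

Very small particles cannot carry motors or controllers, but a field can move all of them at once. Becker, Demaine, Fekete, Lonsford, and Morris-Wright [7] showed that this coarse control is enough for computation. Their particles slide through a maze in response to the repeating commands down, left, up, right, as they would in a tray that rotates in a vertical plane. Unit squares carry the signals, and dominoes provide fan-out and memory.

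In that design and its successors [3], the program resides in the maze, and the particles supply the data and the moving parts. Programmable matter asks for more: the material itself should be the machine. Universality also says little about efficiency, that is, about whether a large swarm can do the work of a comparably large parallel computer. This leads to two groups of questions.

**Computation without a maze.**

1. Can the contents of a plain rotating box carry out arbitrary computations?
2. Can distant parts of the material communicate in parallel, although there are no channels to guide them?

**The power of the swarm.**

1. What can be computed in a given area with a given number of moves?
2. How much of this power is due to the obstacles, and how much to the dominoes?

We answer these questions for unit squares and dominoes of both orientations. A rotating box of area $N\log^{O(1)}N$ simulates a shared-memory machine with $N$ processors and $N$ words of logarithmic length, using $\log^{O(1)}N$ moves per step (Theorem 9). Conversely, such a machine simulates every workspace with polylogarithmic overhead (Theorem 5). Thus, up to polylogarithmic factors,

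$$\text{area}=\text{parallel hardware},\qquad\text{moves}=\text{parallel time},$$

and **this holds whether or not obstacles are allowed**.

The dominoes, on the other hand, are essential. In a box of unit squares, the set of occupied cells is periodic after two moves. Even with obstacles, a machine whose dominoes stay inside small gates obeys the area–time limits of a planar chip (Theorem 6). On an explicit problem, it needs nearly quadratic area to match the number of moves that our box achieves in nearly linear area.

The construction works on two scales. On the small scale, a nearly full square of particles behaves as a rigid block, while a few vacancies circulate inside it and evaluate a circuit. On the large scale, the blocks tumble in a partly empty box. Every move shears the heap, in a way that is determined by the outline of the heap. We design an outline whose shears compose to a perfect shuffle. The blocks then meet one another along the edges of a hypercube, and they exchange vacancies when they meet.

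Throughout, time is counted in moves. The physical duration of a move grows with the side length of the box.

Section 2 defines the model, and Section 3 discusses earlier work. Sections 4 and 5 treat the small and the large scale. Section 6 proves the limitations, Section 7 assembles the computer, and Section 8 lists open problems.

## 2 Problem Definition

### 2.1 Model

We use the model of [7], now known as the *full tilt* model.

1. A *workspace* is a rectangle of grid cells. Some cells, including all those on the border, are fixed obstacles. The *area* is the number of cells. A *box* is a square workspace with no obstacles other than its border.
2. A *particle* is a unit square or a *domino* of size $2\times1$ or $1\times2$. Particles do not overlap, rotate, or bond.
3. A *move* is one of $d,\ell,u,r$. All particles slide in that direction until each rests against an obstacle or a stopped particle.
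4. The *clock* repeats $\langle d,\ell,u,r\rangle$ forever. One repetition is a *turn*.

The move $d$ preserves the order of the objects in each column. At its end, each particle sits directly on the highest of its predecessors in its one or two columns. By induction from the bottom, this determines the outcome. **We may therefore compute a move by sliding particles, or groups of particles, in any convenient order until all are blocked.**

Explicitly, under $d$ a particle falls by the value of the following function on its cells:

$$
g(x,y)=\begin{cases}
0&\text{on an obstacle},\\
1+g(x,y-1)&\text{on an empty cell},\\
g(x,y-1)&\text{on a unit square or vertical domino},\\
\min\{g(x,y-1),\,g(x',y-1)\}&\text{on a domino covering }(x,y),(x',y).
\end{cases}\tag{1}
$$

The other directions are symmetric.

### 2.2 Parallel Machines

A *PRAM of size $N$* has $N$ synchronous processors, each with a constant number of registers, and $N$ shared memory cells. Words have $O(\log N)$ bits. All processors run one fixed program made of standard arithmetic, Boolean, branching, and memory instructions. Concurrent reads are allowed, and the lowest-numbered processor wins a write conflict. The *state* consists of all registers, including program counters, and all memory cells.

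A configuration *simulates* a machine *with delay $\tau$* if every state bit has a designated cell with the following property. For every $t\ge0$, the cell is empty after $\tau t$ turns exactly if the bit equals 1 after $t$ steps.

## 3 Related Work

### 3.1 Manipulation

**Permutations.** Becker et al. [7] realize any permutation of $N$ particles with four moves in area $O(N^2)$. Zhang et al. [18] reduce the area. Fekete et al. [10] use radix sorting to obtain $O(\log N)$ moves in simply connected environments. These constructions rely on shaped walls. Akitaya et al. [1] analyze unit tiles in an empty rectangle, where the tiles gather in a corner and each turn applies a fixed permutation. Section 5 starts from these dynamics and designs the permutation.

**Shears.** Writing a rotation as three shears is due to Paeth [14], and writing a scaling as a product of shears is familiar from the lifting scheme [9]. We use integer versions of both identities.

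### 3.2 Computation

**Freely chosen commands.** Deciding whether some command sequence fills a given cell is PSPACE-complete for unit particles [5], even in simply connected environments [10]. Balanza-Martinez et al. [4, Section 5.5] prove PSPACE-completeness in a rectangle packed with squares and dominoes. There, a vacancy acts as an agent that the user steers. We take from them the idea of using vacancies as signals; vacancy motion is also studied in [11]. In our setting the commands carry no information.

**Clocked computation.** The closest work is by Avila-Jimenez et al. [3]. They simulate space-bounded Turing machines at a constant number of rotations per step, derive PSPACE-completeness results that hold even with one domino, and implement threshold circuits. Their boards use fixed obstacles.

**Parallel algorithms.** The use of the perfect shuffle as a network goes back to Stone [15]. We use the simulation of shared memory on a hypercube by Nassimi and Sahni [13], which builds on Batcher's sorting method [6]. Theorem 5 adapts the grid shortest-path technique of Apostolico et al. [2], and Theorem 6 adapts Thompson's cut argument [16]. Chen, Xin, and Woods [8] relate a different model of programmable matter, with individually active components, to parallel complexity classes.

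## 4 Mazes

We first show how loose particles can form a maze for vacancies, even while the maze itself slides around.

### 4.1 Blocks and Holes

Divide the interior of a box into $B\times B$ squares. Suppose that each square is either entirely empty or a *block*. A block is covered by particles that lie within it, except for some empty cells called *holes*.

**Lemma 1.** *Slide all blocks, as rigid squares, maximally in direction $v$. Suppose that behind each hole, in direction $-v$, there is now a gapless and possibly empty run of unit squares and dominoes parallel to $v$, followed immediately by a domino perpendicular to $v$. Advance each run by one cell, so that its hole lands in front of that domino. If no two holes are then adjacent, the result is the outcome of the move $v$.*

**Proof.** Different holes have disjoint runs, so all these slides are legal. It remains to check that every particle is blocked.

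The blocks are packed in direction $v$. Hence a cell directly in front of a particle is occupied, is part of the border, or is a hole. The particle directly behind a hole is a perpendicular domino. The second cell in front of this domino is adjacent to that hole, so it is not a hole. Thus every particle touches a particle or the border in direction $v$. Following these contacts leads to the border. ∎

Holes therefore travel against the force: **up, right, down, left** in each turn. A hole stops at a perpendicular domino without moving it. It passes through a parallel domino and shifts it by one cell. A run of unit squares may also span two adjacent blocks, in which case the hole changes blocks. Our dominoes will never leave their blocks.

### 4.2 Lanes

Use coordinates relative to a block. A *grid line* is a row or column whose coordinate is divisible by 4 and whose distance from the edge of the block is at least 4. To halt a hole at a crossing $(x,y)$ of grid lines, we place one of the following dominoes, called *stoppers*.

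| Hole travels | Stopper covers |
|---|---|
| up | $(x,y+1),\ (x+1,y+1)$ |
| right | $(x+1,y),\ (x+1,y-1)$ |
| down | $(x,y-1),\ (x-1,y-1)$ |
| left | $(x-1,y),\ (x-1,y+1)$ |

All possible stoppers are pairwise disjoint. Each meets only one grid line, namely the line on which it halts a hole. Cells that we do not mention hold unit squares.

A *lane* is a grid line reserved for one hole, together with a direction. Its stopper halts the hole at the crossing with the next lane of that hole's route. Other lanes can be crossed freely, because only unit squares are displaced at such crossings.

*Ordinary* lanes are placed as follows:

- upward lanes in the left third of the block;
- rightward lanes in the top third;
- downward lanes in the right third;
- leftward lanes in the bottom third.

With this placement, the exit of each lane lies ahead of its entrance. So any sequence of distinct ordinary lanes whose directions follow the clock can be joined into a route. In particular, we can delay a hole for any prescribed number of turns, using four lanes per turn.

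A horizontal ordinary lane may be *shared* by two blocks that are side by side whenever it is used. We reserve the same row in both blocks and put the stopper in the receiving block only. The hole then continues its route in that block.

## 5 Matrices

We now turn to the motion of the blocks. They slide like unit particles on a coarser grid, so this section concerns only unit particles.

### 5.1 A Heap for a Sequence of Shears

For a nondecreasing function $f:\mathbb Z\to\mathbb Z$, define the horizontal and vertical *shears*

$$H_f(X,Y)=(X-f(Y),\,Y),\qquad V_f(X,Y)=(X,\,Y+f(X)).$$

**Lemma 2.** *Fix $n\ge8$ divisible by 4. Let $F_0,\dots,F_{n-1}$ be shears, vertical for even indices and horizontal for odd indices. Let $M$ be a positive integer, and let $\Pi_0,\dots,\Pi_n\subseteq[-M,M]^2$ be sets of grid points with $\Pi_{j+1}=F_j(\Pi_j)$ and $\Pi_n=\Pi_0$.*

*Then there are a configuration of unit particles in a box of side $O(M)$ and vectors $o_j$ with the following property, where indices are taken modulo $n$. For every $j\ge0$ and $p\in\Pi_j$, the cell $o_j+p$ is occupied before move $j$ of the clock, and that move takes its particle to $o_{j+1}+F_j(p)$.*

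**Proof.**

*Motion of a heap.* Let $D\subset\mathbb Z_{\ge0}^2$ be a finite set that is closed under decreasing either coordinate. Place it in the upper right corner of the box, measuring coordinates inward from that corner. The moves $d,\ell,u,r$ take it to the lower right, lower left, upper left, and upper right corners. Measured from the current corner, the occupied set is always $D$.

In these coordinates, a vertical move reverses each column of $D$, and a horizontal move reverses each row. Position $i$ on a line of length $\lambda$ becomes $\lambda-1-i$. We will give each of the $n$ moves its own band of lines, and choose the lengths in that band to produce the required shear.

*Choosing the bands.* Put $w_j=(-1)^j\cos(1+2\pi j/n)$. Among indices of the same parity, these numbers are distinct, because $\pi$ is irrational. They satisfy

$$w_{j-1}+w_{j+1}=-2\cos(2\pi/n)\,w_j,$$

and $\cos(2\pi/n)>0$. Multiplying by a large constant and rounding gives integers $a_j$, depending only on $n$, that are distinct within each parity class and satisfy

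$$a_i<a_j\ \Longrightarrow\ a_{i-1}+a_{i+1}>a_{j-1}+a_{j+1}\qquad(i\equiv j\bmod 2).\tag{2}$$

Let $z_j=Z+4Ma_j$, where $Z$ is an even integer to be chosen below.

*Prescribing lengths.* Let $f_j$ be the function that defines $F_j$. On the arguments that occur, $|f_j|\le2M$. By truncating $f_j$, we may assume this everywhere. Set $\tilde f_j(t)=f_j(t)$ for the moves $\ell,u$, and $\tilde f_j(t)=-f_j(-t)$ for the moves $d,r$. Each $\tilde f_j$ is nondecreasing.

For $|t|\le M$, we require line number $z_j+t$ to have length

$$z_{j-1}+z_{j+1}+1-\tilde f_j(t).\tag{3}$$

This line is a column if $j$ is even and a row if $j$ is odd.

Bands of the same parity are disjoint, since their centers differ by at least $4M$. The prescribed lengths are nonincreasing within a band. They are also nonincreasing from one band to the next, because by (2) the sum $z_{j-1}+z_{j+1}$ drops by at least $4M$.

*Existence of the heap.* All prescribed line numbers are $Z\pm O(M)$, and all prescribed lengths are $2Z\pm O(M)$. Choose $Z=O(M)$ so large that, with $E=3Z/2$, the line numbers lie in $[0,E)$ and the lengths lie in $[E,3Z]$.

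Extend the row lengths to a nonincreasing sequence $\lambda_0,\dots,\lambda_{E-1}$ in $[E,3Z]$. Extend the column lengths to such a sequence $\mu_0,\dots,\mu_{E-1}$. Within $\mathbb Z_{\ge0}^2$, define

$$D=\{(\xi,\eta):\eta<E,\ \xi<\lambda_\eta\}\ \cup\ \{(\xi,\eta):\xi<E,\ \eta<\mu_\xi\}.$$

This set is closed under decreasing coordinates, has all the prescribed lengths, and fits in a square of side $3Z$. It contains $[0,E)^2$, and hence all positions used below.

*Verification.* Let $o_j$ be the cell at position $z_{j-1}$ on line $z_j$, in the corner coordinates that apply before move $j$. In the coordinates that apply after this move, $o_{j+1}$ has position $z_{j+1}$ on the same line.

By (3), a particle at position $z_{j-1}+b$ on line $z_j+t$ moves to position $z_{j+1}+b'$, where $b'=-b-\tilde f_j(t)$. For a particle at $o_j+(X,Y)$ in ordinary Cartesian coordinates, this gives the following table.

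| Move | $t$ | $b$ | $b'$ | Offset from $o_{j+1}$ |
|---|---|---|---|---|
| $d$ | $-X$ | $-Y$ | $Y+f_j(X)$ | $(-t,\,b')$ |
| $\ell$ | $Y$ | $-X$ | $X-f_j(Y)$ | $(b',\,t)$ |
| $u$ | $X$ | $Y$ | $-Y-f_j(X)$ | $(t,\,-b')$ |
| $r$ | $-Y$ | $X$ | $-X+f_j(Y)$ | $(-b',\,-t)$ |

In each case, the new offset is $F_j(X,Y)$. ∎

### 5.2 A Heap for the Perfect Shuffle

Let $m=2^k$ with $k\ge1$. Give position $(X,Y)$ of an $m\times m$ matrix the *address*

$$X_{k-1}\cdots X_1X_0\ Y_0Y_1\cdots Y_{k-1},$$

formed from the binary digits of $X$ and $Y$. The *perfect shuffle* rotates every address one place to the left. Geometrically, it is the discrete baker's map.

**Theorem 3.** *There is a constant $c$ such that, for every $m=2^k$ with $k\ge1$, some configuration of unit particles in a box of side $O(m)$ contains an $m\times m$ matrix that returns to its place, perfectly shuffled, every $c$ turns. During the first of these turns, the matrix moves rigidly.*

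**Proof.** Write $t$ for the argument of a shear function. Applying $H_t,V_t,H_t$ in this order gives the quarter turn $(X,Y)\mapsto(-Y,X)$. Applying $H_{2t},V_{\lfloor t/2\rfloor},H_{2t}$ gives, for $e\in\{0,1\}$,

$$(2a+e,\,Y)\mapsto(2a+e-2Y,\,Y)\mapsto(2a+e-2Y,\,a)\mapsto(e-2Y,\,a).$$

Three quarter turns followed by this map therefore act as

$$(X,\,2a+e)\mapsto(2a+e,\,-X)\mapsto(2X+e,\,a).$$

The matrix now has width $2m$ and height $m/2$. One vertical shear raises its right half by $m/2$. One horizontal shear then moves this raised half left by $m$.

The result fills the original square. The new digits of $X$, from the most significant, are $X_{k-2},\dots,X_0,Y_0$. The new digits of $Y$, from the least significant, are $Y_1,\dots,Y_{k-1},X_{k-1}$. This is the perfect shuffle.

We have used 14 shears, and all coordinates have stayed in $[-3m,3m]$. Insert identity shears so that the list begins with four identities, alternates between vertical and horizontal, and has length divisible by 4. Now apply Lemma 2. ∎

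Name each particle of the matrix by its initial address. These names are the nodes of a hypercube of dimension $2k$.

**Corollary 4.** *The motion of the matrix repeats every $P=2kc$ turns. For every hypercube edge, each period contains a turn throughout which its two particles are horizontal neighbors.*

**Proof.** After $2k$ shuffles, every address is restored. If two names differ in one bit, then after some number of shuffles this bit occupies the place of $X_0$. The two particles are then horizontal neighbors, and the next turn moves the matrix rigidly. ∎

We call such a turn a *contact turn* of the edge.

## 6 Limitations of Particle Computation

Before building the computer, we establish what it has to compete with. Both results in this section allow arbitrary obstacles.

### 6.1 No Workspace Is Much Stronger than a PRAM

A single move can propagate an effect through a long chain of dominoes. Planarity allows us to resolve all such chains quickly.

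**Theorem 5.** *Given a workspace of area $A$ containing unit squares and dominoes, a PRAM of size $O(A\log A)$ computes the outcome of a move in time $O(\log^3A)$.*

**Proof.** By symmetry, it suffices to evaluate (1). Let the cells be $(x,y)$ with $1\le x\le W$ and $0\le y\le H$. By adding rows of obstacles, we may assume that $H$ is a power of two.

*Shortest paths.* Create a vertex for each cell $(x,y)$ and, if $y>0$, a vertex $(x+\frac12,y-\frac12)$. Direct edges from every vertex to the vertices half a unit lower and half a unit to either side. Edges have weight $A$, with two exceptions.

- For a domino on $(x,y),(x+1,y)$, all four edges at $(x+\frac12,y-\frac12)$ have weight 0.
- For any other non-obstacle cell, consider the path $(x,y)\to(x+\frac12,y-\frac12)\to(x,y-1)$. Its first edge has weight 1 if the cell is empty and 0 otherwise. Its second edge has weight 0.

Since $g<A$, equation (1) says that $g(x,y)$ is the distance from $(x,y)$ to the nearest obstacle.

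*Slabs.* Bisect the height recursively into horizontal slabs. For a slab with top row $y$ and bottom row $y-h$, store the distances $\Delta(x,x')$ from $(x,y)$ to $(x',y-h)$. They are finite exactly if $|x-x'|\le h$, so only $O(Wh)$ entries are needed. Also store the distance $\beta(x)$ from $(x,y)$ to the nearest obstacle in the slab. Then

$$g(x,y)=\min\Big\{\beta(x),\ \min_{x'}\big(\Delta(x,x')+g(x',y-h)\big)\Big\}.\tag{4}$$

Slabs of height 1 take constant time. If a slab has upper half $(\Delta_1,\beta_1)$ and lower half $(\Delta_2,\beta_2)$, then

$$\Delta(x,t)=\min_p\big(\Delta_1(x,p)+\Delta_2(p,t)\big),$$

$$\beta(x)=\min\Big\{\beta_1(x),\ \min_p\big(\Delta_1(x,p)+\beta_2(p)\big)\Big\}.$$

*Monotonicity.* For fixed $x$, the least minimizer $p$ in the formula for $\Delta(x,t)$ is nondecreasing in $t$. Suppose instead that targets $t<t'$ have least minimizers $p>p'$. Consider shortest paths from $p$ to $t$ and from $p'$ to $t'$. Their horizontal difference is an integer that changes by at most one per edge and changes sign, so the paths share a vertex. Exchanging their tails preserves the total length. Hence both new paths from $x$ are shortest, and $p'$ is a minimizer for $t$, a contradiction.

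*Running time.* For each $x$, process the $O(h)$ targets in $O(\log h)$ rounds: first the median, then the quartiles, and so on. A target searches only between the minimizers of its nearest processed neighbors. The ranges in one round have total length $O(h)$, so $O(h)$ processors search them in time $O(\log A)$ by prefix computations.

One level of slabs thus takes $O(A)$ processors, $O(A)$ memory, and time $O(\log^2A)$. There are $O(\log A)$ levels.

Finally, $g=0$ on the bottom row of the workspace. Going from large slabs to small ones, apply (4) to the lower half of each slab to obtain $g$ on its middle row. This yields all remaining values in time $O(\log^2A)$. ∎

### 6.2 Confined Dominoes Are Insufficient

Fix a family of bounded-degree expander graphs. For the graph with $n$ vertices, let $\mathrm{IND}_n$ be the function that tests whether an $n$-bit string describes an independent set. With the graph in memory, a PRAM of size $O(n)$ evaluates it in constant time.

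Call an input encoding *$b$-local* if each input bit determines the initial contents of its own set of cells, contained in a $b\times b$ square, and all other cells are fixed in advance. A domino *crosses* a cut if one of its cells changes sides.

**Theorem 6.** *Suppose that a workspace of area $A$ evaluates $\mathrm{IND}_n$ on a $b$-local input with a fixed sequence of $T$ moves, the answer being read from one cell. Suppose also that in each move, at most $q$ dominoes cross any one cut parallel to the shorter side. Then*

$$T(\sqrt A+q)\log A+b\sqrt A=\Omega(n).$$

**Proof.** Let the height be $H\le\sqrt A$. We may assume $H\le n/3$, since otherwise the claim is immediate. Assign each input bit to one of its cells. A column holds at most $H$ bits, so some vertical cut has at least $n/3$ bits on each side.

Give each side to one player. By expansion and bounded degree, the edges between the two sets of bits contain an induced matching of size $\Omega(n)$. Setting all other bits to zero leaves the set disjointness problem, which requires $\Omega(n)$ bits of communication [12].

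The players can simulate the workspace as follows. They first exchange the $O(bH)$ input bits assigned within distance $b$ of the cut. Each then knows the contents of their own side.

For a vertical move, they evaluate (1) row by row and exchange the two values next to the cut. This costs $O(H\log A)$ bits.

For a horizontal move, the receiving player sends the $H$ values of the corresponding recurrence next to the cut. The other player then describes the new positions of everything that crosses. The dominoes need $O(q\log A)$ bits. Within a row, no obstacle or particle of the receiving player lies between two crossing cells, and each unit square ends in contact with the object ahead of it. The crossing unit squares therefore form at most $H+2q$ gapless runs, each described by $O(\log A)$ bits.

The total communication is $O(bH+T(H+q)\log A)$. ∎

If every domino stays within constant distance of its starting place, then $q=O(\sqrt A)$. For polylogarithmic $T$ and $b$, this forces $A\ge n^2/\log^{O(1)}n$. Our construction avoids this bound because entire blocks, with their dominoes, cross the box in every move.

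## 7 Gate and Processor Design

**Networks.** An *alternating NOR network* is a directed graph whose vertices, the *gates*, are classed as odd or even. Every wire joins gates of opposite parity. The even gates have given initial values. In step $t=1,2,\dots$, each gate with the parity of $t$ takes the value 1 if all its predecessors have value 0, and the value 0 otherwise.

A *placement* on a hypercube gives each gate a *source* node and a *target* node, which are equal or adjacent. For each wire $\gamma\to\gamma'$, the target of $\gamma$ must be the source of $\gamma'$. The placement has *load* $s$ if each node is the source or target of at most $s$ gates.

**Theorem 7.** *Let an alternating NOR network be placed with load $s$ on a hypercube with $N=4^k$ nodes, where $k\ge1$. A box of area $O(Ns^2\log^2N)$, containing unit squares and dominoes, runs the network under the clock with $O(\log N)$ turns per step. After each step, the value of each updated gate is 1 exactly if a designated cell is empty.*

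**Proof.** Take the configuration of Theorem 3 and replace every particle by a $B\times B$ block. The blocks of the matrix represent the hypercube nodes. All other blocks are filled with unit squares. Let $P$ be the period in Corollary 4. One step will take $Q=2P$ turns.

*Gate gadgets.* Each gate owns one hole and the following grid lines.

- A *test column* $x$ and an *escape column* $x+4$, in the middle third of its source block.
- A *drive row*, in the middle third of its target block.
- A private column in the left third of its target block. Its crossing with the drive row is the *pin*. The pin has stoppers for both leftward and upward travel.
- The ordinary lanes needed for the route below.

*Wire gadgets.* For a wire $\gamma\to\gamma'$, let $(x,y)$ be the crossing of the test column of $\gamma'$ with the drive row of $\gamma$. Place a horizontal domino, the *slider*, on $(x-2,y),(x-1,y)$. Place a vertical domino, the *escape stopper*, on $(x+5,y-1),(x+5,y-2)$. The slider is *pushed* when it has been shifted one cell to the right. It then covers the test column.

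```
            at rest              pushed
 y      S S . . . . . .      . S S . . . . .
 y-1    . . . . . . . E      . . o . . . . E
 y-2    . . . . . . . E      . . . . . . . E
            x      x+4           x      x+4
```

*Figure 1: A wire gadget with slider S and escape stopper E. Dots are unit squares. A pushed slider halts the rising hole o.*

*Routes.* The hole of a gate follows a closed route of $2Q$ turns, numbered from 0. It begins in the bottom third of the test column and travels upward. There are two branches.

**False branch.** The hole meets a pushed slider at $(x,y)$ and halts at $(x,y-1)$. It next travels right to $(x+4,y-1)$, and then down the escape column to an ordinary leftward lane. It spends the rest of the route on ordinary lanes of the source block.

**True branch.** The hole meets no pushed slider and halts at an ordinary rightward lane. From there it follows ordinary lanes, except during three consecutive moves:

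1. In the last move of turn $Q-1$, it travels left along the drive row, from the right third to the pin. This pushes all sliders in that row.
2. In the first move of turn $Q$, the upward stopper holds it at the pin.
3. In the second move of turn $Q$, it travels right along the drive row, back to the right third. This restores all the sliders.

We put the downward lane by which the hole leaves the drive row to the right of the one by which it enters. The right-hand stopper of the drive row then does not obstruct the leftward trip.

If source and target differ, the true branch uses two shared lanes. It crosses to the target during a contact turn among turns $1,\dots,P$. It returns during a contact turn among turns $Q+1,\dots,Q+P$. In each case it uses the rightward or the leftward lane of that turn, according to the side on which the other block lies. Since $P$ divides $Q$, these are contact turns on every repetition of the route.

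Both branches end with an ordinary leftward lane that halts the hole on the test column.

*Layout.* Each gate uses $O(Q)$ lanes, so each block contains at most $L=O(sQ)$ lanes. A horizontal lane belongs to at most two blocks. With $2L$ grid rows in each third, a greedy assignment gives distinct rows to all lanes that have a block in common. Columns are not shared and are assigned separately in each block. Hence $B=O(s\log N)$ suffices, and the box has side $O(B\sqrt N)$.

*Initial configuration.* Odd gates start at the beginning of their routes. Even gates start at the beginning of turn $Q$, on the branch given by their initial value. The sliders driven by true even gates are pushed, and all others are at rest.

*Correctness.* We check by induction on the moves that Lemma 1 applies and produces the described routes.

A stopper from Section 4.2 meets no grid line other than its own. An escape stopper meets no grid line. A slider meets only its drive row and, when pushed, its test column. The short escape path from $(x,y-1)$ to $(x+4,y-1)$ contains no domino, because no stopper is placed at $(x,y)$ or $(x+4,y)$.

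In any one move, the paths of different holes are disjoint. They lie on different grid lines, or they are escape paths that belong to different test columns. Thus each hole sees exactly its intended run, followed by a perpendicular domino.

After every move, each hole lies on a grid column reserved for its own gate, away from the edge of the block. So no two holes are adjacent, and Lemma 1 applies. In particular, the blocks move as the particles do in Theorem 3.

The two parity classes are offset by $Q$ turns. When a gate starts up its test column, each predecessor is therefore in the first move of its own turn $Q$. The predecessor's sliders are pushed exactly if it is on its true branch. The gate thus takes its true branch exactly if all predecessors are false, which is the NOR rule.

After $Q$ turns, the blocks of the matrix are back in their initial places. The pin of the gate is then empty exactly if the gate took its true branch. ∎

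**A single block.** The small scale alone already gives hardness of prediction.

**Corollary 8.** *For unit squares and dominoes of both orientations in a box driven by the clock, it is PSPACE-complete to decide whether a given cell is empty after some move.*

**Proof.** Membership follows by simulation, with a counter bounded by the number of configurations.

For hardness, take a polynomial-space Turing machine that accepts with its head on the first tape cell. Encode its configurations by bits such that each new bit depends on a constant number of old bits, and one bit indicates acceptance. Store each bit and its complement in even gates, as in the dual-rail logic of [7].

For each new bit, use one odd gate per assignment to the old bits on which it depends. A NOR of literals recognizes that assignment. The new bit is the NOR of the gates for its falsifying assignments, and its complement is obtained in the same way.

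Build this network as in Theorem 7, inside one block that fills the box. No shared lanes are needed, so we may take $Q=1$. The pin of the acceptance bit becomes empty exactly if the machine accepts. ∎

**A general-purpose parallel computer.** We can now prove the main result.

**Theorem 9.** *Every PRAM of size $N$, from any initial state, is simulated with delay $\log^{O(1)}N$ by unit squares and dominoes of both orientations in an obstacle-free box of area $N\log^{O(1)}N$, driven by the clock. The configuration can be constructed in polynomial time, and its encoding of the initial state is $\log^{O(1)}N$-local.*

**Proof.** Round $N$ up to a power of 4. We use the following result [13]. A synchronous hypercube with $N$ nodes and a constant number of words per node performs one round of concurrent reads, or of concurrent writes with priority, in $O(\log^2N)$ steps, when each node holds one memory cell and issues at most one request.

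It therefore suffices to simulate such a hypercube. Each node has $O(\log N)$ state bits, including its index and control counters. Its next state is a function of its own state and those of its neighbors. This function has a circuit of $\log^{O(1)}N$ gates, each with at most two inputs. Insert copy gates to make all these circuits layered and of equal depth. Let the first layer consist of copy gates that deliver each state bit to its own node and to each neighbor.

Represent each signal by a bit and its complement. As in Corollary 8, replace each circuit layer by two NOR layers. For a copy sent to a neighbor, the gates in the second of these two layers have that neighbor as their target. All other gates have equal source and target. Finally, identify the last layer with layer 0, which holds the state.

The result is an alternating NOR network with load $\log^{O(1)}N$ and an even number $R=\log^{O(1)}N$ of cyclically arranged layers. Initialize layer 0 with the state and all other even layers with zeros. Each layer reads only its predecessor, so after $Rt$ steps layer 0 holds the state after $t$ hypercube steps.

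Theorem 7 now gives the area and the delay. All parts of the construction are explicit. An initial state bit affects only two holes and their sliders, all within one block, so the encoding is local. ∎

In particular, a box evaluates $\mathrm{IND}_n$ in nearly linear area with polylogarithmically many moves, which Theorem 6 rules out for confined dominoes. Combining Theorems 5 and 9 also removes the obstacles from any periodically driven design.

**Corollary 10.** *Consider any workspace of area $A$ with obstacles, unit squares, and dominoes, driven by a command sequence of period at most $A$. An obstacle-free box of area $A\log^{O(1)}A$, driven by the clock, simulates it with delay $\log^{O(1)}A$ per move.*

**Proof.** Store the workspace and one period of the commands in a PRAM that repeatedly applies Theorem 5, using the same number of steps for every move. Apply Theorem 9 to this PRAM. ∎

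## 8 Conclusion

For unit squares and dominoes, particle computation is equivalent to shared-memory parallel computation, up to polylogarithmic factors in area and in number of moves. This power is already attained by a plain box under steady rotation. The gates, the memory, and the communication network can all be made from the loose particles themselves.

Several questions remain. We have not optimized the logarithmic factors, and it is open whether nearly linear area permits constant delay. Our stoppers use dominoes of both orientations, and we do not know whether one orientation suffices without obstacles. The proof of Theorem 5 depends on planarity, so three-dimensional workspaces may be stronger.

Finally, the model is exact and frictionless. A single stuck particle can change the outline of the heap and thereby the entire network. Making the construction tolerate such errors is the main step toward a physical realization.
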